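# Lipschitz stable C-stationary points for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hernández Escobar and Rückmann characterized the strong stability of C-stationary points at which MPCC-LICQ fails. They assumed a constraint qualification of Mangasarian–Fromovitz type and excluded pairs of vanishing multipliers. Strong stability asserts continuous dependence on the data. For points at which MPCC-LICQ fails we characterize, without either assumption, the stronger property that the locally unique C-stationary point is a Lipschitz function of all $C^2$ data. The criterion consists of finitely many rank, sign and definiteness conditions. At every strongly stable point we show that the solution map is calm, directionally differentiable and Hölder continuous, and that the rank condition decides whether the best exponent is $1$ or $1/2$. Finally, suppose that the two assumptions hold and that every basic Lagrange vector involves as many gradients as there are variables. Then strong and Lipschitz stability coincide, and both are equivalent to a combinatorial product structure of the set of Lagrange vectors.

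**Keywords** MPCC · C-stationary point · Strong stability · Lipschitz stability · Algebraic characterization · Simple polytope

**Mathematics Subject Classification** 90C33 · 90C31 · 49K40

## 1 Introduction

This paper concerns mathematical programs with complementarity constraints (MPCC) of the form

$$P:\quad \min f(x)\quad\text{s.t.}\quad \min\{r_m(x),s_m(x)\}=0,\quad m=1,\dots,l, \tag{1.1}$$

where $f,r_m,s_m\in C^2(\mathbb R^n,\mathbb R)$. The C-stationary points of (1.1) are those at which the topology of the lower level sets can change [10]. Such a point is strongly stable in the sense of Kojima [13] if it persists, locally uniquely and continuously, under $C^2$-small perturbations of all defining functions.

Under MPCC-LICQ, strong stability was characterized by Jongen, Shikhman and Steffensen [11]. The work closest to ours is that of Hernández Escobar and Rückmann [8], which builds on [6,7]. Its main results [8, Theorems 6.2 and 6.3] treat points at which MPCC-LICQ fails, under two assumptions:

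- **A1** The constraint qualification C-MFCQ holds.
- **A2** No basic Lagrange vector vanishes in both components of a biactive constraint.

These theorems give continuity, but no rate. Our aim is to decide when the dependence is Lipschitz continuous. We prove the following.

- If MPCC-LICQ fails, then Lipschitz stability is equivalent to three finite conditions on the first and second derivatives at the point. Neither A1 nor A2 is assumed, and both can fail. Affine perturbations already decide the question (Theorem 6.1).
- At every strongly stable point the solution map is calm, directionally differentiable and Hölder continuous with exponent $1/2$. This exponent is optimal unless the map is Lipschitz continuous (Theorem 6.2).
- Under the hypotheses of [8, Theorem 6.3], strong and Lipschitz stability coincide and can be read off from the signs of the basic Lagrange vectors. The auxiliary linear systems used there are not needed (Theorem 6.3).

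For standard nonlinear programs, under the Mangasarian–Fromovitz and strong second order conditions, Robinson [17] showed that Lipschitz continuity can fail. In that setting Gfrerer [3] proved Hölder continuity and Shapiro [19] studied directional differentiability. Ralph and Dempe [16] obtained piecewise smoothness under an additional constant rank condition. Klatte and Kummer [12] characterized Lipschitz stability under canonical perturbations and showed that derivatives at the reference point do not determine it in general. Here the constraint gradients are perturbed too, which makes a pointwise criterion possible.

For MPCC, sensitivity results appear in [18], Lipschitz-type properties of M-stationary points in [1], upper Lipschitz and Hölder estimates in [4], and piecewise smooth selections under MPCC-LICQ in [15]. In our setting the set of Lagrange vectors may be unbounded and disconnected. We therefore work with Fritz John vectors in projective space.

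Section 2 fixes the notation and Sect. 3 provides two perturbation lemmas. Section 4 studies Lagrange vectors with small support and derives existence from uniqueness. Necessary conditions are proved in Sect. 5. The main results and examples are in Sect. 6, and Sect. 7 comments on their scope.

## 2 Preliminary notations and results

A feasible point $x$ of (1.1) is *C-stationary* if there are $\rho,\sigma\in\mathbb R^l$ with

$$\nabla f(x)=\sum_m[\rho_m\nabla r_m(x)+\sigma_m\nabla s_m(x)],\qquad \rho_mr_m(x)=\sigma_ms_m(x)=0,\quad \rho_m\sigma_m\ge0 .$$

We fix a program $\bar P$ with the C-stationary point $\bar x=0$. Let $V$ be a closed ball centered at $0$. By $\|P\|_k$ we denote the largest absolute value on $V$ of the defining functions and their partial derivatives up to order $k$. Neighborhoods and convergence of programs refer to $\|\cdot\|_2$. We call $P$ an *affine perturbation* if all components of $P-\bar P$ are affine functions.

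**Definition 2.1** The point $\bar x$ is *strongly stable* if, for some $V$, every $P$ near $\bar P$ has exactly one C-stationary point $\hat x(P)$ in $V$, and $\hat x(P)\to\bar x$ as $P\to\bar P$. It is *Lipschitz stable* if, in addition, there is $K$ with

$$\|\hat x(P)-\hat x(P')\|\le K\|P-P'\|_2$$

for all $P,P'$ near $\bar P$. It is *affinely Lipschitz stable* if these requirements hold for affine perturbations $P,P'$.

The first notion is that of [8, Definition 3.5]. Since $C^2$ functions on a ball admit a bounded linear extension operator, $V$ may be replaced by any smaller ball. We take its diameter to be at most $1$, and so small that the constraint functions which are positive at $0$ stay positive on $V$ for $P$ near $\bar P$.

We omit these functions, list the remaining ones as $g=(g_i)_{i\in I}$ with $I=\{1,\dots,N\}$, and write $P=(f,g)$. Each constraint in (1.1) contributes either one index or a *pair* $\{i,i'\}$. Let $E$ be the set of unpaired indices. Define $\Gamma$ as the set of all $(y,\lambda)\in\mathbb R^N\times\mathbb R^N$ with

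$$y_i=0\ \ (i\in E),\qquad \min\{y_i,y_{i'}\}=0,\quad y_i\lambda_i=0,\quad \lambda_i\lambda_{i'}\ge0\ \ (i\notin E).$$

The set $Y(\lambda)=\{y:(y,\lambda)\in\Gamma\}$ is a finite union of polyhedral cones. A *sign cone* is a product of a factor $\mathbb R$ for each $i\in E$ and a factor $\mathbb R^2_+$ or $\mathbb R^2_-$ for each pair.

A vector $(\mu,\lambda)\ne0$ is an *FJ vector* for $P$ at $x$, and $x$ is an *FJ point*, if

$$\mu\nabla f(x)=Dg(x)^T\lambda,\qquad (g(x),\lambda)\in\Gamma .$$

Every nonzero multiple of an FJ vector, positive or negative, is again one. If $\mu=1$, then $\lambda$ is a *Lagrange vector* and $x$ is C-stationary. Let $\mathcal L$ be the set of Lagrange vectors for $\bar P$ at $0$, and put

$$c=\nabla\bar f(0),\qquad A=D\bar g(0),\qquad H(\lambda)=D^2\bar f(0)-\sum_i\lambda_iD^2\bar g_i(0).$$

The rows of $A$ are $a_i^T$, and $A_J$ consists of the rows with $i\in J$. Furthermore, let

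$$B(\lambda)=E\cup\{i:\lambda_i\ne0\},\qquad Z(\lambda)=I\setminus B(\lambda),\qquad T(\lambda)=\ker A_{B(\lambda)} .$$

A pair contained in $Z(\lambda)$ is a *null pair* of $\lambda$. In this notation, the notions of [8] read as follows.

- MPCC-LICQ means that the rows of $A$ are linearly independent.
- C-MFCQ means that every FJ vector for $\bar P$ at $0$ has $\mu\neq0$.
- A vector $\lambda\in\mathcal L$ is *basic* if the rows of $A_{B(\lambda)}$ are linearly independent.

A set $J\subset I$ *carries* $\lambda$ if it contains $B(\lambda)$ and meets every pair. The least size of such a set is

$$\kappa(\lambda)=l+\#\{\text{pairs with }\lambda_i\lambda_{i'}\ne0\}=|B(\lambda)|+\#\{\text{null pairs}\}.$$

If $(y,\lambda)\in\Gamma$, then a carrier $J$ of this size can be chosen with $y_J=0$.

For $\lambda\in\mathcal L$, let $\Delta(\lambda)$ be the set of all $(y,\eta)$ with

$$y_i=0\ \ (i\in B(\lambda)),\qquad y_iy_{i'}\le0,\quad \lambda_{i'}y_i\eta_i\le0\ \ (i\in Z(\lambda)).$$

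Directly from this definition,

$$J\text{ carries }\lambda,\quad y_J=0,\quad \eta_{I\setminus J}=0\quad\Longrightarrow\quad (y,\eta)\in\Delta(\lambda). \tag{2.1}$$

The next lemma represents the elements of $\Delta(\lambda)$ by differences of points of $\Gamma$. The use of such differences to test Lipschitz invertibility is familiar from Kummer [14].

**Lemma 2.1** *Let $\lambda\in\mathcal L$ and $(y,\eta)\in\Delta(\lambda)$. Then $y=y^1-y^2$ and $\eta=\eta^1-\eta^2$, where $y^j\in Y(\lambda+t\eta^j)$ for $j=1,2$ and all small $t\ge0$.*

*Proof* Put $y^1=\max\{y,0\}$ and $y^2=\max\{-y,0\}$. For $i\in B(\lambda)$, take $(\eta^1_i,\eta^2_i)=(\eta_i,0)$. If $\lambda_i=0\ne\lambda_{i'}$, take $(\eta_i,0)$ when $\lambda_{i'}\eta_i\ge0$, and $(0,-\eta_i)$ otherwise. Order each null pair so that $y_i\ge0\ge y_{i'}$, and take $(\eta^1_i,\eta^1_{i'})=(0,\eta_{i'})$ and $(\eta^2_i,\eta^2_{i'})=(-\eta_i,0)$. In each case the relations defining $\Gamma$ hold. □

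## 3 Auxiliary results for perturbed programs

We call $x\in V$ *$(\alpha,\beta)$-stationary* for $P$ if there are $(y,\lambda)\in\Gamma$ and $\mu\in\mathbb R$ with

$$\|(\mu,\lambda)\|=1,\qquad \|g(x)-y\|\le\alpha,\qquad \|\mu\nabla f(x)-Dg(x)^T\lambda\|\le\beta .$$

In our applications $(\mu,\lambda)$ is bounded away from zero, and we do not mention the normalization.

**Lemma 3.1** *Let $\bar x$ be strongly stable. There is $K$ such that, for all $P$ near $\bar P$, any two $(\alpha,\beta)$-stationary points of $P$ satisfy*

$$\|x^1-x^2\|\le K(\sqrt\alpha+\beta). \tag{3.1}$$

*If $\bar x$ is affinely Lipschitz stable, then the same holds for affine perturbations $P$ near $\bar P$.*

*Proof* Let $y,\mu,\lambda$ belong to $x^j$. After increasing $\beta$ by an arbitrarily small amount, we may assume that $\mu\neq0$. With $w=\mu\nabla f(x^j)-Dg(x^j)^T\lambda$, define

$$Q^j(x)=\big(-\mu w^T(x-x^j),\ \ y-g(x^j)+\lambda w^T(x-x^j)\big).$$

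Then $x^j$ is C-stationary for $P+Q^j$. This proves the second assertion for small $\alpha,\beta$. For the remaining values it suffices to enlarge $K$.

For the first assertion, let $d=\|x^1-x^2\|>0$. Fix a smooth function $\chi$ which equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Both points are C-stationary for

$$P+\sum_{j=1}^2\chi\big((\cdot-x^j)/d\big)\,Q^j .$$

The $C^2$ norm of the sum is at most a constant times $\alpha/d^2+\beta/d$. By uniqueness, this quantity has a positive lower bound that is uniform for $P$ near $\bar P$. This gives (3.1). □

The next lemma puts the mechanism of Robinson's example [17] into a general form.

**Lemma 3.2** *Let $v\ne0$ and assume one of the following:*

(a) *$Av\in Y(\lambda^1)-Y(\lambda^2)$ for two distinct $\lambda^1,\lambda^2\in\mathcal L$.*

(b) *$(Av,\eta)\in\Delta(\lambda)$ and $A^T\eta=0$ for some $\lambda\in\mathcal L$ and $\eta\ne0$.*

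*Then every neighborhood of $\bar P$ contains, for all small $t>0$, affine perturbations $P^1_t,P^2_t$ with $\|P_t^1-P_t^2\|_2=O(t^2)$ such that $tv$ is C-stationary for $P^1_t$ and $0$ is C-stationary for $P^2_t$.*

*Proof* In case (a), put $f^0=\bar f$. In case (b), apply Lemma 2.1, fix a small $\delta>0$, and put $\lambda^j=\lambda+\delta\eta^j$ and $f^0(x)=\bar f(x)+\delta(\eta^1)^TAx$. In both cases $\lambda^1\ne\lambda^2$ are Lagrange vectors for $(f^0,\bar g)$ at $0$, and $Av=y^1-y^2$ with $y^j\in Y(\lambda^j)$. Let

$$e=\frac{\lambda^1-\lambda^2}{\|\lambda^1-\lambda^2\|^2},\qquad w_t=\nabla f^0(tv)-D\bar g(tv)^T\lambda^1=O(t),$$

$$P^2_t=\big(f^0(x)+(e^T\lambda^2)\,w_t^Tx,\ \ \bar g(x)+e\,w_t^Tx+ty^2\big).$$

Then $\lambda^2$ is a Lagrange vector for $P^2_t$ at $0$. At $tv$ the gradient equation holds with $\lambda^1$, and the constraint vector equals $ty^1+O(t^2)$. Subtracting this $O(t^2)$ term from the constraints, as a constant, gives $P^1_t$. □

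## 4 Lagrange vectors with small support

**Definition 4.1** We consider the following conditions for $\bar P$ at $0$.

**(F)** $l\le n$, and every FJ vector $(\mu,\lambda)$ with $\kappa(\lambda)\le n$ has $\mu\ne0$.

**(R)** $l\le n$, and the rows of $A_J$ are linearly independent whenever $|J|\le n$ and $J$ carries $\lambda$ for some FJ vector $(\mu,\lambda)$.

Both C-MFCQ and (R) imply (F). Put

$$\mathcal L^*=\{\lambda\in\mathcal L:\kappa(\lambda)\le n\},\qquad \mathcal J=\{J:|J|\le n,\ J\text{ carries some }\lambda\in\mathcal L\}.$$

Under (R), each $J\in\mathcal J$ carries exactly one Lagrange vector $\lambda^J$. Thus $\mathcal L^*$ is then a finite set of basic Lagrange vectors. If (R) holds and MPCC-LICQ fails, then $N>n$, because $I$ carries every vector.

**Lemma 4.1** *Assume (F). Let $P^k\to\bar P$, and let $x^k\to0$ be FJ points of $P^k$. Along a subsequence, $x^k$ has Lagrange vectors $\lambda^k\to\lambda\in\mathcal L^*$, and a fixed $J\in\mathcal J$ carries $\lambda^k$ and $\lambda$ and satisfies $g^k_J(x^k)=0$. In particular, $\mathcal J\neq\emptyset$, and the FJ points near $0$ of programs near $\bar P$ are C-stationary.*

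*Proof* Choose an FJ vector $(\mu,\lambda)$ at $x^k$ with minimal $\kappa$, and a carrier $J$ with $|J|=\kappa(\lambda)$ and $g^k_J(x^k)=0$.

Suppose that $|J|>n$. Since $l\le n$, the set $J$ contains a pair $\{i,i'\}$. The system $\mu'\nabla f^k(x^k)=Dg^k(x^k)^T\lambda'$, with $\lambda'$ supported on $J\setminus\{i\}$, has $|J|>n$ unknowns and hence a nonzero solution. The segment from $(\mu,\lambda)$ to $(\mu',\lambda')$ avoids the origin, because $\lambda_i\ne0=\lambda'_i$. Follow it until an entry belonging to a pair contained in $J$ first vanishes. This gives an FJ vector with smaller $\kappa$, a contradiction.

Hence $|J|\le n$. Normalize these FJ vectors and pass to a convergent subsequence with fixed $J$. By (F), the limit has $\mu\ne0$. Division by $\mu$ completes the proof. □

Assume (R), let $J\in\mathcal J$, and suppose that

$$M_J=\begin{pmatrix}H(\lambda^J)&-A_J^T\\ A_J&0\end{pmatrix}$$

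is nonsingular. By the implicit function theorem, with parameter $P$ in the Banach space of $C^2$ data on $V$, the system

$$\nabla f(x)=Dg_J(x)^T\lambda_J,\qquad g_J(x)=0 \tag{4.1}$$

has a unique solution near $(0,\lambda^J)$ for $P$ near $\bar P$. Its first component $x_J(P)$ is continuously differentiable. Since (4.1) contains only values and first derivatives, we have

$$\|Dx_J(P)Q\|\le K\|Q\|_1\qquad\text{for all }Q\text{ and all }P\text{ near }\bar P. \tag{4.2}$$

**Lemma 4.2** *In this situation there are affine perturbations $P_t\to\bar P$ such that, for every $P$ in a neighborhood of $P_t$, the point $x_J(P)$ is C-stationary with active index set $J$.*

*Proof* Choose $\zeta$ supported on $J$ so that, for small $t>0$, the entries of $\lambda^J+t\zeta$ have a positive product on each pair contained in $J$. Add $t\zeta^TAx$ to $\bar f$, and add $t$ to $\bar g_i$ for $i\notin J$. Then $(0,\lambda^J+t\zeta)$ solves (4.1). The remaining inequalities hold strictly, so they persist. □

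As in [13], existence will follow from a degree argument. We use a standard consequence of the degree modulo 2, see [2]. A proper continuous map between connected topological manifolds of equal dimension, without boundary, is surjective if it is a homeomorphism over some nonempty open set.

**Lemma 4.3** *Assume (R), and let $M_J$ be nonsingular for some $J\in\mathcal J$. If every $P$ near $\bar P$ has at most one FJ point in $V$, then $\bar x$ is strongly stable.*

*Proof* The only FJ point of $\bar P$ in $V$ is $0$. By compactness, the FJ points of $P$ in $V$ tend to $0$ as $P\to\bar P$. In view of Lemma 4.1, it remains to show that they exist.

Choose $\varepsilon>0$ so that programs within distance $3\varepsilon$ of $\bar P$ have at most one FJ point in $V$, and none on its boundary. Fix $P$ with $\|P-\bar P\|_2<\varepsilon$ and let

$$\Omega=\{(\theta,Q):|\theta|<2,\ Q\text{ affine},\ \|Q\|_2<\varepsilon\},\qquad P_{(\theta,Q)}=\bar P+\theta(P-\bar P)+Q .$$

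The set $\Omega$ is open and convex, of dimension $1+(n+1)(N+1)$. Let $X$ consist of all $(\omega,x,[\mu:\lambda])\in\Omega\times V\times\mathbb{RP}^N$ such that $(\mu,\lambda)$ is an FJ vector for $P_\omega$ at $x$. It is a closed subset, so the projection $\pi:X\to\Omega$ is proper.

*Step 1* We show that $X$ is a topological manifold of the same dimension as $\Omega$. The set $\Gamma$ is a product. An unpaired index contributes a line. A pair contributes the six quadrants spanned by cyclically consecutive half-axes in the list

$$+\lambda_i,\quad +\lambda_{i'},\quad +y_i,\quad -\lambda_{i'},\quad -\lambda_i,\quad +y_{i'} .$$

Their union is homeomorphic to $\mathbb R^2$, and its slice $\lambda_i=1$ is homeomorphic to $\mathbb R$. Hence $\Gamma\cong\mathbb R^N$, and $\Gamma\cap\{\lambda_i=1\}\cong\mathbb R^{N-1}$ for every $i\in I$.

For given $(\theta,x)$, the affine map $Q$ corresponds bijectively to the values and gradients of $P_\omega$ at $x$. Thus $X$ is homeomorphic to an open subset of $\mathbb R^{n+2}\times X_0$, where the first factor records $\theta$, $x$ and the objective value, and

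$$X_0=\{(c',A',y,[\mu:\lambda]):\mu c'=A'^T\lambda,\ (y,\lambda)\in\Gamma\}.$$

In the chart $\mu=1$, solve the equation for $c'$. In the chart $\lambda_i=1$, solve it for the $i$th row of $A'$. Each chart of $X_0$ is then homeomorphic to $\mathbb R^{nN+N}$, as required.

*Step 2* Take $P_t$ from Lemma 4.2 with $t$ small. For $\omega$ in a small open ball around $(0,P_t-\bar P)$, the unique FJ point is $x_J(P_\omega)$. Its active gradients are independent, so $[\mu:\lambda]$ is unique as well. Over this ball the proper map $\pi$ is bijective, and hence a homeomorphism. The component of $X$ containing the preimage of the ball is therefore mapped onto $\Omega$. Taking $\omega=(1,0)$ gives an FJ point of $P$. □

## 5 Necessary conditions for Lipschitz stability

Throughout this section we assume that $\bar x$ is *strongly stable or affinely Lipschitz stable*. In either case (3.1) holds for affine perturbations. The first lemma extends the necessity of C-MFCQ for $N\le n$, which is known from [6].

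**Lemma 5.1** *Condition (F) holds.*

*Proof* Suppose that $l>n$. A feasible point annihilates at least $l$ components of $g$, and $\bar g_J(V)$ has measure zero whenever $|J|>n$. Hence arbitrarily small constant perturbations have no feasible point in $V$, a contradiction.

Now let $(0,\lambda)$ be an FJ vector with a carrier $J$ of size $\kappa(\lambda)\le n$. The rows of $A_J$ are dependent, so $T=\ker A_J\ne\{0\}$. Add a fixed small linear function to $\bar f$ so that its gradient $\tilde c$ at $0$ is not orthogonal to $T$. Put $G=\sum_i\lambda_iD^2\bar g_i(0)$. The space $T\cap\tilde c^\perp$ has smaller dimension than $T$, so $Gv$ is orthogonal to it for some $v\in T\setminus\{0\}$. This means that

$$Gv=\theta\tilde c-A^T\eta,\qquad \eta_{I\setminus J}=0,$$

for some $\theta$ and $\eta$.

Subtract $\frac{t^2}2v^TD^2\bar g_i(0)v$ from $\bar g_i$ for $i\in J$, and add $\sqrt t$ to the other components. At $\pm tv$, the components in $J$ are now $o(t^2)$ and the others are positive. The multipliers $(\pm t\theta,\lambda\pm t\eta)$ leave a gradient residual $o(t)$. They satisfy the sign conditions, because $\lambda_i\lambda_{i'}>0$ on the pairs contained in $J$. Thus $\pm tv$ are $(o(t^2),o(t))$-stationary for the same program, which contradicts (3.1). □

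**Lemma 5.2** *If $\lambda\in\mathcal L$, $(Av,\eta)\in\Delta(\lambda)$ and $H(\lambda)v=A^T\eta$, then $v=0$.*

*Proof* Decompose $(Av,\eta)$ by Lemma 2.1 and consider the program

$$\Big(\bar f(x)+t(\eta^1+\eta^2)^TAx,\ \ \bar g(x)+t(y^1+y^2)-\tfrac{t^2}2D^2\bar g(0)[v,v]\Big).$$

Its constraint vectors at $tv$ and $-tv$ are $2ty^1+o(t^2)$ and $2ty^2+o(t^2)$. With the respective multipliers $\lambda+2t\eta^1$ and $\lambda+2t\eta^2$, the gradient residuals are $\pm t(H(\lambda)v-A^T\eta)+o(t)=o(t)$. Now (3.1) yields $2t\|v\|=o(t)$. □

**Definition 5.1** We introduce two further conditions.

**(S)** If $\lambda^1,\lambda^2\in\mathcal L^*$ satisfy $\lambda^1\ne\lambda^2$ or $\kappa(\lambda^1)=n$, then $Av\in Y(\lambda^1)-Y(\lambda^2)$ implies $v=0$.

**(D)** If $\lambda\in\mathcal L$ and $\kappa(\lambda)<n$, then $\lambda_{i'}H(\lambda)$ is positive definite on $T(\lambda)$ for each $i\in Z(\lambda)$.

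The implication in (S) says that, for all carriers $J^1$ of $\lambda^1$ and $J^2$ of $\lambda^2$, the system

$$a_i^Tv=0\ \ (i\in J^1\cap J^2),\qquad a_i^Tv\ge0\ \ (i\in J^2\setminus J^1),\qquad a_i^Tv\le0\ \ (i\in J^1\setminus J^2)$$

has only the trivial solution. Systems of this kind occur in [8, Lemma 6.2]. The definiteness required in (D) is Condition $C^*$ of [8].

**Lemma 5.3** *If (R) or (S) fails, then the hypothesis of Lemma 3.2 holds for some $v\neq0$.*

*Proof* Suppose that (R) fails. By (F), some $J$ with $|J|\le n$ and dependent rows carries a vector $\lambda\in\mathcal L$. Choose $v\in\ker A_J\setminus\{0\}$, and $\eta\neq0$ supported on $J$ with $A^T\eta=0$. By (2.1), case (b) holds.

If (S) fails with $\lambda^1\ne\lambda^2$, then case (a) holds. Otherwise we have $y=Av\in Y(\lambda)-Y(\lambda)$ with $v\ne0$ and $\kappa(\lambda)=n$. Then $y$ vanishes on $B(\lambda)$, and $y_iy_{i'}\le0$ on every pair. For each null pair, choose a convex combination of $a_i$ and $a_{i'}$ which is orthogonal to $v$. Together with $a_i$, $i\in B(\lambda)$, these are $n$ vectors in $v^\perp$. A linear dependence among them gives $\eta\ne0$ with $A^T\eta=0$, supported on $B(\lambda)$ and the null pairs. Hence $(y,\eta)\in\Delta(\lambda)$, and case (b) holds. □

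**Lemma 5.4** *If (R) holds and MPCC-LICQ fails, then (D) holds.*

*Proof* Let $\lambda\in\mathcal L$ with $\kappa(\lambda)<n$, and write $H=H(\lambda)$.

*Step 1* Suppose that $\{i,i'\}$ is a null pair. Choose a carrier $J$ of size $\kappa(\lambda)$ with $i\in J$, and put $J'=J\cup\{i'\}$. By (R), $\ker A_{J'}$ is a proper subspace of $\ker A_J$. Hence some $v\in\ker A_J\setminus\{0\}$ satisfies $Hv\perp\ker A_{J'}$, that is, $Hv=A^T\eta$ with $\eta$ supported on $J'$. The product $(a_j^Tv)\eta_j$ can be nonzero only for $j=i'$, and $\lambda_i=0$. Thus $(Av,\eta)\in\Delta(\lambda)$, contrary to Lemma 5.2.

*Step 2* By Step 1, $B(\lambda)$ carries $\lambda$, and $p=\dim T(\lambda)=n-\kappa(\lambda)\ge1$. Since $N>n$, we have $|Z(\lambda)|>p$.

Let $U\subset Z(\lambda)$ have $p$ elements. By (R), $A_{B(\lambda)\cup U}$ is invertible, so $z=A_Uv$ defines coordinates on $T(\lambda)$. Let $G$ be the symmetric matrix of the form $v^THv$ in these coordinates. For $v\in T(\lambda)$, write $Hv=A^T\eta$ with $\eta$ supported on $B(\lambda)\cup U$. Then $\eta_U=Gz$, and Lemma 5.2 shows that

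$$\text{for each }z\ne0\text{ there is }i\in U\text{ with }\lambda_{i'}z_i(Gz)_i>0. \tag{5.1}$$

Given distinct $i,j\in Z(\lambda)$, choose $p-1$ other indices in $Z(\lambda)$ and a vector $v\in T(\lambda)\setminus\{0\}$ annihilated by the corresponding rows. Complete these indices to $U$, first by $i$ and then by $j$. From (5.1) we get $\lambda_{i'}v^THv>0$ and $\lambda_{j'}v^THv>0$. Hence all $\lambda_{i'}$, $i\in Z(\lambda)$, have a common sign $\epsilon$. Applying (5.1) to the eigenvectors of $G$ shows that $\epsilon G$ is positive definite. □

## 6 Main results

We now drop the standing assumption of Sect. 5.

**Theorem 6.1** *Let $\bar x$ be a C-stationary point at which MPCC-LICQ fails. The following statements are equivalent:*

(i) *$\bar x$ is Lipschitz stable.*

(ii) *$\bar x$ is affinely Lipschitz stable.*

(iii) *Conditions (R), (S) and (D) hold.*

(iv) *$\bar x$ is strongly stable and (R) holds.*

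*In this case $\hat x$ is, near $\bar P$, a continuous selection of the $C^1$ maps $x_J$, $J\in\mathcal J$. It is Lipschitz continuous there even with respect to $\|\cdot\|_1$, and*

$$\limsup_{P,P'\to\bar P}\frac{\|\hat x(P)-\hat x(P')\|}{\|P-P'\|_2}=\max_{J\in\mathcal J}\|Dx_J(\bar P)\|. \tag{6.1}$$

*Proof* (i) ⇒ (ii) is clear.

(ii) ⇒ (iii). The conclusion of Lemma 3.2 is incompatible with (ii). Hence Lemma 5.3 gives (R) and (S), and Lemma 5.4 gives (D).

(iii) ⇒ (iv). We verify the hypotheses of Lemma 4.3.

*Step 1* Let $\lambda\in\mathcal L$ with $\kappa(\lambda)<n$. Then $T(\lambda)\ne\{0\}$, and $Z(\lambda)\neq\emptyset$ because $N>n$. By (D), the numbers $\lambda_{i'}$, $i\in Z(\lambda)$, are nonzero and have a common sign $\epsilon$, and $\epsilon H(\lambda)$ is positive definite on $T(\lambda)$. In particular, $B(\lambda)$ carries $\lambda$.

It follows that every $M_J$ is nonsingular. Indeed, either $A_J$ is invertible, or $\kappa(\lambda^J)<n$ and $H(\lambda^J)$ is definite on $\ker A_J$.

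*Step 2* Suppose that uniqueness of FJ points fails in every ball around $0$. Then there are $P^k\to\bar P$ with distinct FJ points $x^{1,k},x^{2,k}\to0$. By Lemma 4.1, we may assume that these have Lagrange vectors $\lambda^{j,k}\to\lambda^j\in\mathcal L^*$. Put $d_k=\|x^{1,k}-x^{2,k}\|$ and assume that $(x^{1,k}-x^{2,k})/d_k\to v$, where $\|v\|=1$.

For large $k$, we have $y^{j,k}:=g^k(x^{j,k})\in Y(\lambda^{j,k})\subset Y(\lambda^j)$. The cone $Y(\lambda^1)-Y(\lambda^2)$ is a finite union of polyhedral cones and is therefore closed. Hence

$$y:=Av=\lim_k\,(y^{1,k}-y^{2,k})/d_k\in Y(\lambda^1)-Y(\lambda^2).$$

By (S), we have $\lambda^1=\lambda^2=:\lambda$ and $\kappa(\lambda)<n$. Moreover, $v\in T(\lambda)$.

*Step 3* Put $\eta^k=\lambda^{1,k}-\lambda^{2,k}$. Subtracting the two gradient equations gives

$$d_k\big(H(\lambda)v+o(1)\big)=(A+o(1))^T\eta^k .$$

For $i\in Z(\lambda)$ and large $k$, the numbers $y_i^{j,k}$ and $\epsilon\lambda_i^{j,k}$ are nonnegative and complementary. Thus $\epsilon\eta_i^k(y_i^{1,k}-y_i^{2,k})\le0$. Let $(\tau,\eta)\ne0$ be a limit point of $(d_k,\eta^k)/\|(d_k,\eta^k)\|$. Then

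$$\tau\ge0,\qquad \tau H(\lambda)v=A^T\eta,\qquad \epsilon\eta_iy_i\le0\quad(i\in I).$$

Multiplying the equation by $\epsilon v^T$ and using Step 1, we obtain $\tau=0$ and $\eta_iy_i=0$ for all $i$.

The set $J=B(\lambda)\cup\{i:\eta_i\ne0\}$ therefore carries $\lambda$, has dependent rows, and satisfies $A_Jv=0$. By (R), $|J|>n$. Choose $J'$ with $B(\lambda)\subset J'\subset J$ and $|J'|=n$. By (R) again, $A_{J'}$ is invertible, so $v=0$. This contradiction proves uniqueness, and Lemma 4.3 gives (iv).

(iv) ⇒ (i). By (R), (2.1) and Lemma 5.2, every $M_J$ is nonsingular. Lemma 4.1 and the local uniqueness in (4.1) show that

$$\hat x(P)\in\{x_J(P):J\in\mathcal J\}$$

for $P$ near $\bar P$. The map $\hat x$ is continuous there by Lemma 3.1. On a segment, a continuous selection of finitely many maps with a common Lipschitz constant has the same constant, see Hager [5]. Thus (4.2) gives Lipschitz continuity with respect to $\|\cdot\|_1$, and hence (i).

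The same argument gives "$\le$" in (6.1). By Lemma 4.2, $\hat x=x_J$ on open sets which accumulate at $\bar P$. This gives "$\ge$". □

*Example 6.1* Let $n=4$ and consider

$$\min\ x_1+3x_2-2x_3\quad\text{s.t.}\quad \min\{x_1,x_2\}=\min\{x_3,\,x_1+x_2-x_3\}=\min\{x_4,x_4\}=0 .$$

Number the six constraint functions in the order shown. At $\bar x=0$,

$$\mathcal L=\{(1-t,\,3-t,\,t-2,\,t,\,0,\,0):t\le0\text{ or }t\ge3\}.$$

This set is unbounded and disconnected, and all its elements have a null pair. Thus A1 and A2 both fail.

The FJ vectors with $\mu=0$ have $\lambda$ proportional to $(-1,-1,1,1,0,0)$, so $\kappa=5$. The set $\mathcal L^*$ consists of the vectors with $t=0$ and $t=3$, both with $\kappa=4$. Their carriers of size four have independent rows. Hence (R) holds and (D) is void.

In (S), the last pair forces $v_4=0$. For equal vectors, the equations force $v_1=v_2=v_3=0$. For distinct vectors we get, up to the sign of $v$, that $v_1=v_3=0$ and $v_2\le0\le v_1+v_2-v_3$. Thus (S) holds, and $0$ is Lipschitz stable.

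The next theorem applies to all strongly stable points, in particular to those found by [8, Theorems 6.2 and 6.3].

**Theorem 6.2** *Let $\bar x$ be strongly stable. Then the following hold.*

(a) *There is $K$ such that, for all $P,P'$ near $\bar P$,*

$$\|\hat x(P)-\hat x(P')\|\le K\big(\|g-g'\|_0^{1/2}+\|P-P'\|_1\big),\qquad \|\hat x(P)-\bar x\|\le K\|P-\bar P\|_1 .$$

(b) *If (R) holds, then $\bar x$ is Lipschitz stable. Otherwise, for each small neighborhood $W$ of $\bar P$ there is $K_W>0$ such that, for all small $\varepsilon>0$, some affine perturbations $P,P'\in W$ satisfy*

$$\|P-P'\|_2\le\varepsilon,\qquad \|\hat x(P)-\hat x(P')\|\ge K_W\sqrt\varepsilon .$$

(c) *For every $C^2$ direction $Q$, the limit $\lim_{t\downarrow0}(\hat x(\bar P+tQ)-\bar x)/t$ exists.*

*Proof* (a) The point $\hat x(P')$ is $(\alpha,\beta)$-stationary for $P$ with $\alpha=O(\|g-g'\|_0)$ and $\beta=O(\|P-P'\|_1)$. Hence (3.1) gives the first estimate.

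If the second fails, then there are $P^k\to\bar P$ such that $x^k=\hat x(P^k)$ and $t_k=\|x^k\|>0$ satisfy $\|P^k-\bar P\|_1=o(t_k)$. By Lemma 4.1, we may choose convergent Lagrange vectors $\lambda^k$ in a fixed sign cone $\Theta$. We have $A^T\lambda^k-c=O(t_k)$. Hoffman's error bound [9] for the nonempty polyhedron $\mathcal L\cap\Theta$ yields $\nu^k\in\mathcal L$ with $\nu^k-\lambda^k=O(t_k)$.

The matrices $G_k=(g^k-\bar g)(x^k)\,(x^k)^T/t_k^2$ tend to zero. For the program

$$\big(\bar f(x)+(\nu^k)^TG_kx,\ \ \bar g(x)+G_kx\big),$$

the point $0$ is C-stationary with multiplier $\nu^k$, and $x^k$ is $(0,o(t_k))$-stationary with multiplier $\lambda^k$. This contradicts (3.1).

(b) The proof of (iv) ⇒ (i) in Theorem 6.1 did not use the failure of MPCC-LICQ, so it gives the first assertion. The second follows from Lemmas 5.3 and 3.2.

(c) Write $Q=(\varphi,\gamma)$ and $x(t)=\hat x(\bar P+tQ)$. By (a), there are $t_k\downarrow0$ with $v_k=x(t_k)/t_k\to v$. Take $\lambda^k\to\lambda$ and $J$ from Lemma 4.1, and let $Y_J=\{y\ge0:y_J=0\}$. We may assume that all $\lambda^k$ lie in one polyhedral cone $\Theta$ with $Y_J\times\Theta\subset\Gamma$. Put

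$$y^0=Av+\gamma(0),\qquad q=\tfrac12D^2\bar g(0)[v,v]+D\gamma(0)v,\qquad h=H(\lambda)v+\nabla\varphi(0)-D\gamma(0)^T\lambda .$$

Let $y^k\in Y_J$ be the constraint vector at $x(t_k)$. Taylor expansion gives $y^k/t_k\to y^0\in Y_J$ and

$$\frac{y^k/t_k-y^0}{t_k}=A\frac{v_k-v}{t_k}+q+o(1),\qquad A^T\frac{\lambda^k-\lambda}{t_k}=h+o(1).$$

Sums and linear images of polyhedral cones are closed. Hence there are $w$ and $\eta$ such that $A^T\eta=h$ and, for all small $t>0$,

$$y^0+t(Aw+q)\in Y_J,\qquad \lambda+t\eta\in\Theta .$$

With this multiplier, $tv+t^2w$ is $(o(t^2),o(t))$-stationary for $\bar P+tQ$ as $t\downarrow0$. By (3.1), $x(t)=tv+o(t)$. □

**Corollary 6.1** *Let $\bar x$ be strongly stable.*

(a) *If MPCC-LICQ holds, or if $\kappa(\lambda)\ge n$ for all $\lambda\in\mathcal L$, then $\bar x$ is Lipschitz stable.*

(b) *If MPCC-LICQ fails and $\operatorname{rank}A<n$, then the best Hölder exponent of $\hat x$ near $\bar P$ is $1/2$.*

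*Proof* (a) MPCC-LICQ implies (R). In the other case, suppose that (R) fails. By (F), there is $J$ carrying some $\lambda\in\mathcal L$, with $|J|=\kappa(\lambda)=n$, and there is $\eta\ne0$ supported on $J$ with $A^T\eta=0$. If $\eta$ vanishes on all pairs contained in $J$, then $(0,\eta)$ violates (F). Otherwise, move $\lambda$ along $\eta$ or $-\eta$ until an entry in such a pair first vanishes. This gives a Lagrange vector with $\kappa<n$, a contradiction.

(b) Under (R) we would have $N>n$, and any $J\in\mathcal J$ could be enlarged to a set of $n$ independent rows. Hence (R) fails. □

Part (b) covers all strongly stable points in [8, Corollary 6.2], as well as [8, Example 6.1].

*Example 6.2* Let $n=3$, $\theta\in\mathbb R$, and consider

$$\min\ -x_1+2x_2+x_3+\theta x_1^2\quad\text{s.t.}\quad\min\{x_1,x_2\}=\min\{x_3,\,x_2+x_3-x_1\}=0 .$$

Here $\mathcal L=\{(0,1,0,1)\}$, with $\kappa=2$ and $T(\lambda)=\mathbb R(1,0,1)^T$. Any three rows of $A$ are independent, so (R) holds, and (S) is void. By (D), the origin is Lipschitz stable exactly when $\theta>0$.

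For $\theta>0$, introduce a fourth variable and add $x_4^2$ to the objective. The origin remains strongly stable by [8, Theorem 6.2], but its exponent drops to $1/2$ by Corollary 6.1.

Finally, we turn to the situation of [8, Theorem 6.3]. For $\lambda\in\mathcal L$, put

$$Z^+(\lambda)=\{i\in Z(\lambda):\lambda_{i'}>0\},\qquad Z^-(\lambda)=\{i\in Z(\lambda):\lambda_{i'}<0\}.$$

**Theorem 6.3** *Assume that MPCC-LICQ fails, that A1 and A2 hold, and that $|B(\lambda)|=n$ for every basic Lagrange vector $\lambda$. The following statements are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\bar x$ is Lipschitz stable.*

(iii) *All basic Lagrange vectors lie in one sign cone, and for any two of them, $\lambda^1$ and $\lambda^2$, there is a basic Lagrange vector $\lambda^3$ with*

$$Z^+(\lambda^3)=Z^+(\lambda^1),\qquad Z^-(\lambda^3)=Z^-(\lambda^2). \tag{6.2}$$

*Proof* By A1, the intersections of $\mathcal L$ with the sign cones are polytopes, and their vertices are the basic Lagrange vectors [8, Lemma 4.2 and Theorem 4.1]. Thus, for each $\lambda\in\mathcal L$, the set $B(\lambda)$ contains $B(\lambda')$ for some basic $\lambda'$. It follows that $\lambda$ has no null pair and that $\kappa(\lambda)\ge n$, with equality exactly when $\lambda$ is basic.

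Hence (R) holds and (D) is void. By Theorem 6.1, both (i) and (ii) are equivalent to (S). When the basic vectors lie in one sign cone, we denote by $\epsilon_i$ the sign which it prescribes for a paired index $i$.

(iii) ⇒ (S). Let $y=Av=y^1-y^2$ with $y^j\in Y(\lambda^j)$. Take $\lambda^3$ from (6.2), and take $\lambda^4$ from (6.2) with $\lambda^1$ and $\lambda^2$ interchanged. Since $A^T\lambda^3=A^T\lambda^4$,

$$0=(\lambda^3-\lambda^4)^Ty=-\sum_{\epsilon_i=1}(\lambda^3_iy^2_i+\lambda^4_iy^1_i)+\sum_{\epsilon_i=-1}(\lambda^3_iy^1_i+\lambda^4_iy^2_i).$$

All products in the first sum are nonnegative and all products in the second are nonpositive. Thus they all vanish. The remaining products $\lambda^3_iy^j_i$ vanish by (6.2). Consequently $y=0$ on $B(\lambda^3)$, and so $v=0$.

(i) ⇒ (iii). By [8, Theorem 6.3], strong stability implies that $\mathcal L$ lies in one sign cone. At a vertex $\lambda$, the matrix $A_{B(\lambda)}$ is invertible. Hence the signed components $\epsilon_i\nu_i$, $i\in Z(\lambda)$, are coordinates on $\{\nu:A^T\nu=c\}$, and near $\lambda$ the set $\mathcal L$ is their nonnegative orthant. Thus $\mathcal L$ is a simple polytope, see [20]. Each edge at $\lambda$ *releases* exactly one index of $Z(\lambda)$, meaning that this component becomes nonzero along the edge.

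*Step 1* Let $\Phi$ be a face of $\mathcal L$ and $\ell$ a linear function. Call a vertex of $\Phi$ a *saddle* if, along each edge of $\Phi$ leaving it, $\epsilon_i\ell$ strictly increases, where $i$ is the released index. We claim that $\Phi$ has at most one saddle.

Suppose that $\lambda^1\neq\lambda^2$ are saddles. There are unique vectors $y^j$ supported on $Z(\lambda^j)$ with $\ell(\eta)=(y^j)^T\eta$ on $\ker A^T$. Let $Z_\Phi$ be the set of paired indices whose components vanish on $\Phi$. The saddle property says that $y^j_i>0$ for $i\in Z(\lambda^j)\setminus Z_\Phi$.

Add the same large number to the components in $Z_\Phi$ of both vectors. Then $y^j\in Y(\lambda^j)$ has support exactly $Z(\lambda^j)$. The difference $y^1-y^2$ is nonzero and orthogonal to $\ker A^T$, so it equals $Av$ with $v\ne0$. This contradicts (S).

*Step 2* If an edge released indices of opposite signs at its two ends, then both ends would be saddles of that edge for a suitable $\ell$. Hence every edge has a well defined sign. A positive edge leaves $Z^-$ unchanged, and a negative edge leaves $Z^+$ unchanged. In particular, $|Z^+|$ and $|Z^-|$ are constant on the vertices.

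*Step 3* A positive and a negative edge at a common vertex span a two-dimensional face $\Phi$. By Step 2, one positive and one negative edge of $\Phi$ meet at each of its vertices. The signs therefore alternate around $\Phi$.

Choose $\ell$ nonconstant on every edge of $\Phi$. Apart from the maximizer and the minimizer, each vertex is a saddle for $\ell$ or for $-\ell$. By Step 1, $\Phi$ has at most four vertices, so it is a quadrilateral.

*Step 4* Join $\lambda^1$ to $\lambda^2$ by a walk along edges. By Step 3, a positive edge followed by a negative one can be replaced by a negative edge followed by a positive one. After finitely many replacements, all negative edges come first. By Step 2, the vertex reached after the negative edges satisfies (6.2). □

*Example 6.3* In [8, Example 6.2] there are four basic Lagrange vectors, all in one sign cone. In the notation used there, $Z^-$ is $\{\sigma_1\}$ or $\{\rho_2\}$, and $Z^+$ is $\{\sigma_3\}$ or $\{\rho_3\}$. All four combinations occur. Hence the point is Lipschitz stable.

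## 7 Final remarks

Theorem 6.1 decides the Lipschitz stability of every C-stationary point of (1.1) at which MPCC-LICQ fails. Under MPCC-LICQ, Lipschitz and strong stability coincide, and the criterion of [11] applies. Thus Lipschitz stability is always determined by the values and the first and second derivatives of the data at the point.

Three restrictions should be noted. The necessity of (R) and (S) was proved by perturbing the constraint gradients, so for smaller classes of perturbations we claim only sufficiency. When (R) fails, Theorem 6.2 gives the rate at a strongly stable point, but it does not decide whether the point is strongly stable. Finally, the product criterion of Theorem 6.3 is proved under A1 and A2. Example 6.1 shows that, without them, the Lagrange vectors of a Lipschitz stable point need not lie in one sign cone.
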